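\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{\textsc{A Short Proof of Uniform Candidatewise Coverage
in Panels under Unknown Interference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
When a policy may spill over to comparison units, a proposed value of its
effect can be assessed by testing whether an estimated linear system is
solvable. \citet{wei} shows that inverting a bootstrap test of this kind at
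level \(\alpha<1/2\) excludes each compatible value in a compact range with
asymptotic probability at most \(\alpha\), uniformly over data-generating
processes. The result assumes inputs of fixed dimension with uniform Gaussian
and bootstrap approximations, nondegenerate estimated entries, a uniform
feasibility error bound, and a variance condition on Farkas certificates. This
paper gives a short, self-contained proof for the same test under the same
assumptions. Up to negligible errors, one nonrandom support function bounds
the sample statistic from above and the bootstrap statistic from below. A
change of variables in the Gaussian integral completes the argument. No
independent copy of the data, coupling theorem, or density bound for Gaussian
suprema is needed.
\end{quote}

\section{Introduction}

A policy adopted in one jurisdiction can change outcomes in the jurisdictions
with which it is compared. Panel contrasts then mix the treatment effect with
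spillovers. \citet{wei} restricts both without specifying how the spillovers
propagate, and shows that a candidate effect is compatible with the
restrictions exactly when a finite system of linear inequalities is solvable.
The main inferential result of that paper, Theorem~4.1, concerns the bootstrap
solvability test of \citet{gm}. Under the sampling and regularity conditions
restated below, the test uniformly controls the asymptotic probability of
excluding each compatible candidate.

The difficulty is that the bootstrap maximizes over a random set of dual
certificates. This set is computed from the same data as the test statistic,
and it need not converge along sequences of null distributions. The existing
proof handles the dependence by drawing an independent copy of the sample. It
approximates the optimizers of all perturbed programs in a slowly growing
ball, applies Strassen's coupling, and compares three distribution functions,
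two of them random. The last comparison relies on a Gaussian
anti-concentration result, cited there as Proposition~B.1 of \citet{gm}.

This paper replaces those steps with two observations. First, a
\emph{nonrandom} set of certificates fits between the statistic and the
bootstrap. It is the population version of the bootstrap set, with the
tolerance halved. Up to a scale factor tending to one, it contains the sample
optimizer and is contained in the bootstrap set. The statistic and the
critical value can therefore be compared separately with one nonrandom number,
and their dependence becomes irrelevant. Second, the support function of this
set is positively homogeneous. Lowering a positive threshold thus amounts to
shrinking a set toward the origin, and shrinking a set in \(\RR^p\) by a factor
\(\kappa\) retains at least the fraction \(\kappa^p\) of its standard Gaussian
measure.

The test, its tuning sequence, and the range of levels are unchanged, and
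singular covariance matrices remain allowed. Beyond elementary probability,
the proof uses three textbook facts. A point outside a closed convex set can
be strictly separated from it. The minimum-norm point \(\eta^0\) of a closed
convex set satisfies \(\langle\eta^0,\eta-\eta^0\rangle\ge0\) for every
\(\eta\) in the set. A linear function bounded above on a nonempty polyhedron
in the nonnegative orthant attains its maximum at an extreme point.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:id} turns
compatibility into a linear system. Section~\ref{sec:inf} defines the test and
states the theorem and the two lemmas behind it. All proofs are in the
appendix.

\subsection{Related Literature}

The closest work is \citet{wei}, to whom the model, its finite representation,
and the theorem are due. The statistic and calibration come from \citet{gm},
whose validity argument Wei adapts. I retain four elementary devices from
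Wei's proof: bounding the statistic at a feasible population point, rescaling
certificates radially, a projection argument for the estimated nuisance
vector, and applying the variance condition to an extreme optimizer. Each is
derived again below. \citet{bm} modify the Goff--Mbakop procedure by adding box
constraints, and their analysis of the modified test combines a containment
step with a coupling argument. \citet{bai} develop other tests for linear
systems with unknown coefficients.

The idea of placing a nonrandom set inside an estimated set of nearly binding
constraints is borrowed from the analysis of intersection bounds by
\citet{clr}. Comparing a bootstrap critical value with a nonrandom Gaussian
quantile is also standard; see, for example, \citet{cck19} and \citet{ck}. The
point here is that these ideas apply to Farkas certificates even though
estimated coefficients make the dual feasible region itself random.

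Finally, such comparisons usually rely on anti-concentration inequalities
\citep{cck15}. The nearest in spirit is that of \citet{vij}, who bounds the
density of a centered Gaussian maximum away from zero for any covariance
matrix and uses one nondegenerate coordinate to keep upper quantiles positive.
I use a nondegenerate direction in the same way. Because the dimension is
fixed, an elementary dilation inequality, for which I claim no novelty, can
take the place of the density bound.

\section{Setup and Notation}\label{sec:setup}

There are \(K\ge2\) units, of which unit \(1\) is treated. The population mean
\(\mu_t^k\) of unit \(k\) is unaffected by the policy in periods
\(t=1,\ldots,T_0\), where \(T_0\ge2\). At the post-treatment target \(T\), the
policy changes the mean of unit \(1\) by \(\tau\) and the mean of donor
\(k\ge2\) by the spillover \(s_k\). Specifying the missing no-policy means is
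therefore the same as specifying \((\tau,s)\). Let
\(\Delta\mu_t^k=\mu_t^k-\mu_{t-1}^k\) for \(t=2,\ldots,T_0\) and
\(\Delta\mu_T^k=\mu_T^k-\mu_{T_0}^k\). Define the vector \(y\) and matrix \(G\)
by
\[
y_k:=\Delta\mu_T^1-\Delta\mu_T^k,\qquad
G_{kt}:=\Delta\mu_t^1-\Delta\mu_t^k,\qquad
k=2,\ldots,K,\quad t=2,\ldots,T_0 .
\]
Both are affine in a finite-dimensional population input \(\Pi\).

With \(x:=\tau\one-s\), the no-policy gap between the treated unit and a convex
donor weight \(w\) is \(w^\top(y-x)\). Fix \(0\le L<\infty\) and put
\(\ell:=L/(T_0-1)\). The following collects the content of Assumptions~3.1--3.3
of \citet{wei}.

\begin{assumption}[Maintained model]\label{ass:model}
The pair \((\tau,s)\) satisfies
\begin{align}
|w^\top(y-x)|&\le\ell\,\|G^\top w\|_1
&&\text{for all }w\ge0\text{ with }\one^\top w=1,\label{eq:valid}\\
A_\tau(\Pi)\tau+A_s(\Pi)s+A_uu&\le a(\Pi)
&&\text{for some }u.\label{eq:admiss}
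\end{align}
Here \(A_\tau\), \(A_s\), and \(a\) are prespecified affine maps, \(A_u\) is a
fixed matrix, and \(A_\tau(\Pi)+A_s(\Pi)\one\) equals a fixed vector \(g\).
\end{assumption}

From now on \(\tau\) denotes a candidate value. It is \emph{compatible} if
\eqref{eq:valid} and \eqref{eq:admiss} hold for some \(s\). A data-generating
process \(P\) in the class \(\mathcal P\) has input \(\Pi(P)\), and
\(\Theta(P)\) is its set of compatible candidates.

\medskip\noindent\textbf{Notation.} Inequalities between vectors, absolute
values, and positive parts \([\cdot]_+\) are taken coordinate by coordinate.
The norm \(\|\cdot\|\) is Euclidean, with matrices treated as vectors. The
symbols \(\PP^*\), \(\EE^*\), and \(\operatorname{Var}^*\) refer to the
bootstrap law given the data, and \(\Phi\) is the standard normal distribution
function. The \((1-\alpha)\)-quantile of a distribution function \(F\) is
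\(\inf\{c:F(c)\ge1-\alpha\}\).

\section{Identification}\label{sec:id}

The continuum of restrictions in \eqref{eq:valid} can be replaced by finitely
many. For the unknown vector \(\eta=(x,u,v^-,v^+)\), consider the rows
\begin{equation}\label{eq:rows}
Gv^-\le y-x\le Gv^+,\qquad
-\ell\one\le v^\pm\le\ell\one,\qquad
-A_s(\Pi)x+A_uu\le a(\Pi)-g\tau .
\end{equation}
Stack them as \(b(\Pi,\tau)-A(\Pi)\eta\le0\), and let \(\mathcal F(\Pi,\tau)\)
be the solution set. The next result is Theorem~3.1 of \citet{wei}.

\begin{lemma}[Finite representation]\label{lem:finite}
Under Assumption~\ref{ass:model}, \(\tau\in\Theta(P)\) if and only if
\(\mathcal F(\Pi(P),\tau)\ne\varnothing\).
\end{lemma}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

Inference uses only one further feature of \eqref{eq:rows}: the entries of
\(A\) and \(b\) are jointly affine in \((\Pi,\tau)\).

\section{Inference}\label{sec:inf}

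\subsection{The Compatibility Test and Its Inversion}

Let \(\hat\Pi_n\) be the estimated input, with values in the input domain, and
let \(\hat\Pi_n^*\) be its bootstrap version. Coordinates observed without
error are held at their known values. On the remaining \(p\) coordinates,
define
\[
Z_n:=\sqrt n\{\hat\Pi_n-\Pi(P)\},\qquad
Z_n^*:=\sqrt n(\hat\Pi_n^*-\hat\Pi_n).
\]
Write \((A,b)\) and \((\hat A,\hat b)\) for the systems at \((\Pi(P),\tau)\) and
\((\hat\Pi_n,\tau)\). Moving the estimated coordinates by \(z\in\RR^p\) changes
the system by \((\dot A(z),\dot b(z))\), where \(\dot A\) and \(\dot b\) are
linear maps that depend on neither \(P\) nor \(\tau\). Define the matrix
\(\Gamma(\eta)\) by \(\Gamma(\eta)z:=\dot b(z)-\dot A(z)\eta\). Then, exactly,
\begin{equation}\label{eq:identity}
\hat b-\hat A\eta=b-A\eta+n^{-1/2}\,\Gamma(\eta)Z_n .
\end{equation}

An entry of the system is \emph{estimated} if the corresponding entry of
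\((\dot A,\dot b)\) is not identically zero. A row is \emph{fixed} if it has no
estimated entry. The row scale \(\hat\sigma_j\) is the largest bootstrap
standard deviation among the entries in row \(j\) of
\((\dot A(Z_n^*),\dot b(Z_n^*))\), so it is zero on fixed rows. The normalized
certificates and the sample statistic are
\[
\mathcal D(\hat A,\hat\sigma)
:=\{\lambda\ge0:\hat A^\top\lambda=0,\ \hat\sigma^\top\lambda\le1\},
\qquad
\hat Q_n:=\sup_{\lambda\in\mathcal D(\hat A,\hat\sigma)}\hat b^\top\lambda .
\]

Fix any sequence \(\gamma_n\to\infty\) with \(\rho_n:=\gamma_n/\sqrt n\to0\).
When \(\hat Q_n<\infty\), the calibration uses
\begin{align}
\hat\eta_n&:=\arg\min\{\|\eta\|^2:
 \hat b-\hat A\eta\le(\hat Q_n+\rho_n)\hat\sigma\},\label{eq:etahat}\\
\hat\Lambda_n&:=\{\lambda\ge0:\ \hat\sigma^\top\lambda\le1,\
 \|\hat A^\top\lambda\|_\infty\le\rho_n,\
 \hat b^\top\lambda\ge\hat Q_n-\rho_n\},\label{eq:near}\\
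Q_n^*&:=\sup_{\lambda\in\hat\Lambda_n}
 \lambda^\top\Gamma(\hat\eta_n)Z_n^* .\nonumber
\end{align}
The critical value \(\hat c_n\) is the conditional \((1-\alpha)\)-quantile of
\(Q_n^*\). These objects depend on the candidate. For a compact reporting domain
\(\mathcal T\subset\RR\), the inversion set is
\[
\mathcal I_n:=\{\tau\in\mathcal T:\
\hat Q_n(\tau)<\infty,\ \sqrt n\,\hat Q_n(\tau)\le\hat c_n(\tau)\}.
\]

\subsection{Candidatewise Validity}

The next two conditions are Assumptions~4.1 and~4.2 of \citet{wei}. Let
\(\mathrm{BL}\) be the set of functions \(f:\RR^p\to[-1,1]\) with Lipschitz
constant at most one.

\begin{assumption}[Sampling]\label{ass:sampling}
The inputs \(\Pi(P)\) lie in a fixed compact set of fixed dimension. There are
uniformly bounded, possibly singular covariance matrices \(\Sigma=\Sigma(P)\)
such that, with \(Z\sim N(0,\Sigma)\) and uniformly over \(P\in\mathcal P\),
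\begin{gather*}
\sup_{f\in\mathrm{BL}}|\EE_Pf(Z_n)-\EE f(Z)|\to0,\\
\sup_{f\in\mathrm{BL}}|\EE^*f(Z_n^*)-\EE f(Z)|
+\|\operatorname{Var}^*(Z_n^*)-\Sigma\|\to0
\quad\text{in probability}.
\end{gather*}
\end{assumption}

The asymptotic standard deviation of an entry is the standard deviation of the
corresponding entry of \((\dot A(Z),\dot b(Z))\). Let \(\sigma_j\) be the
largest of these in row \(j\). The null class is
\[
\mathcal Q_0:=\{(P,\tau)\in\mathcal P\times\mathcal T:
\mathcal F(\Pi(P),\tau)\ne\varnothing\}.
\]
For a pair in this class, let \(\eta^0\) be the minimum-norm point of
\(\mathcal F=\mathcal F(\Pi(P),\tau)\), and set
\[
\Gamma_0:=\Gamma(\eta^0),\qquad
V(\lambda):=\lambda^\top\Gamma_0\Sigma\Gamma_0^\top\lambda .
\]
The \emph{population program} maximizes \(b^\top\lambda\) over
\(\mathcal D(A,\sigma)\).

\begin{assumption}[Regularity]\label{ass:regular}
There are positive finite constants \(\underline d\), \(\bar H\), \(c_\Gamma\),
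\(\delta_\Gamma\), and \(\varepsilon_\Gamma\) such that the following hold for
all \((P,\tau)\in\mathcal Q_0\).
\begin{enumerate}[label=(\roman*)]
\item No estimated entry has asymptotic standard deviation below
\(\underline d\).
\item For all \(\eta\),
\(\operatorname{dist}(\eta,\mathcal F)\le\bar H\|[b-A\eta]_+\|\).
\item
\begin{enumerate}[label=(\alph*)]
\item If the population program has a nonzero maximizer, then it has a
maximizer with \(V(\lambda)\ge c_\Gamma\).
\item Suppose zero is its only maximizer. Let \((\tilde A,\tilde b)\) be the
system at \((\tilde\Pi,\tau)\), where \(\tilde\Pi\) is in the input domain and
differs from \(\Pi(P)\) only in estimated coordinates. Let \(\tilde\sigma\) have
the same zero pattern as \(\sigma\). If
\[
\|\tilde A-A\|+\|\tilde b-b\|+\|\tilde\sigma-\sigma\|\le\delta_\Gamma,
\]
then \(V(\lambda)\ge c_\Gamma\) at every nonzero extreme point \(\lambda\) of
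\(\mathcal D(\tilde A,\tilde\sigma)\) with
\(\tilde b^\top\lambda\ge-\varepsilon_\Gamma\).
\end{enumerate}
\end{enumerate}
\end{assumption}

\citet{wei} also places an upper bound on \(\delta_\Gamma\), which is not used
here.

\begin{theorem}[Uniform candidatewise coverage; \citealp{wei}]\label{thm:main}
Under Assumptions~\ref{ass:model}, \ref{ass:sampling}, and~\ref{ass:regular},
for every \(\alpha\in(0,1/2)\),
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\
\sup_{\tau\in\Theta(P)\cap\mathcal T}
\PP_P\{\tau\notin\mathcal I_n\}\le\alpha .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

As in the original statement, the guarantee applies to each compatible value
separately and does not give simultaneous coverage of \(\Theta(P)\).

\subsection{A Nonrandom Benchmark}

For \((P,\tau)\in\mathcal Q_0\), define the population version of
\eqref{eq:near} with half the tolerance, and the associated support function:
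\begin{equation}\label{eq:benchmark}
\begin{aligned}
\Lambda_n&:=\{\lambda\ge0:\ \sigma^\top\lambda\le1,\
\|A^\top\lambda\|_\infty\le\rho_n/2,\ b^\top\lambda\ge-\rho_n/2\},\\
h_n(z)&:=\sup_{\lambda\in\Lambda_n}\lambda^\top\Gamma_0z .
\end{aligned}
\end{equation}
Neither depends on the data, and neither has to be computed. Estimation error
is of smaller order than \(\rho_n\). One half of the tolerance absorbs it in
passing from the sample optimizer to \(\Lambda_n\), and the other half absorbs
it in passing from \(\Lambda_n\) to \(\hat\Lambda_n\). Here and in the
appendix, constants, limits, and the symbols \(o\), \(o_p\), and \(O_p\) are
uniform over the pairs \((P,\tau)\in\mathcal Q_0\) under consideration.

\begin{lemma}[Benchmark bounds]\label{lem:sandwich}
Suppose Assumptions~\ref{ass:model}, \ref{ass:sampling}, and
\ref{ass:regular}(i)--(ii) hold. Then \(h_n\) is positively homogeneous and
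\(C\)-Lipschitz for a constant \(C\). There are events \(E_n\) with
\(\PP_P(E_n)\to1\) and nonnegative variables \(\delta_n=o_p(1)\), neither
depending on the bootstrap draw, such that on \(E_n\):
\begin{enumerate}[label=(\alph*)]
\item \(\hat\sigma\) has the same zero pattern as \(\sigma\), and \(\hat Q_n\)
is attained at an extreme point \(\hat\lambda\) of
\(\mathcal D(\hat A,\hat\sigma)\) with \(\hat\lambda/2\in\Lambda_n\);
\item \(\sqrt n\,\hat Q_n\le h_n(Z_n)+\delta_n\|Z_n\|\);
\item \(Q_n^*\ge\max\{0,\ h_n(Z_n^*)-\delta_n\|Z_n^*\|\}\).
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sandwich}.
\end{proof}

The laws of \(h_n(Z_n)\) and \(h_n(Z_n^*)\) are both close to that of
\(h_n(Z)\), but using this costs a small shift in the threshold. The next lemma
bounds the probability lost through that shift.

\begin{lemma}[Gaussian dilation]\label{lem:dilation}
Let \(Z\) be a centered Gaussian vector in \(\RR^p\), and let
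\(h:\RR^p\to\RR\) be continuous with \(h(\kappa z)=\kappa h(z)\) for all
\(\kappa>0\). Then, for \(q\in\RR\) and \(0<\kappa\le1\),
\[
\PP\{h(Z)\le\kappa q\}\ge\kappa^p\,\PP\{h(Z)\le q\}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sandwich}.
\end{proof}

A small additive shift is a small relative shift when the threshold is bounded
away from zero. The upper quantiles of \(h_n(Z)\) have this property if some
certificate in \(\Lambda_n\) has variance at least \(c_\Gamma/4\). If none
does, Assumption~\ref{ass:regular}(iii) forces the sample statistic to equal
zero with probability tending to one. These are the two cases in the proof of
the theorem.

\section{Conclusion}

Under the assumptions of \citet{wei}, uniform candidatewise coverage follows
from comparing the statistic and its critical value with the same nonrandom
Gaussian quantile. The comparison requires neither a limit for the estimated
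certificate set nor the joint law of that set and the statistic. The panel
model enters only through the affine form of its rows. Fixed dimension is used
in the constants and in the factor \(\kappa^p\), and no claim is made for
systems that grow with the sample.

\appendix
\section{Technical Proofs}

\subsection{Candidate Representation}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Substituting \(s=\tau\one-x\) turns \eqref{eq:admiss} into the last block of
\eqref{eq:rows}. The first two blocks imply \eqref{eq:valid}, on multiplying
the first by \(w\ge0\) and using \(|w^\top Gv^\pm|\le\ell\|G^\top w\|_1\).

Conversely, suppose \eqref{eq:valid} holds. The set
\(\mathcal C:=\{Gv-\xi:\|v\|_\infty\le\ell,\ \xi\ge0\}\) is closed and convex.
If \(y-x\notin\mathcal C\), some \(w\ne0\) satisfies
\(w^\top(y-x)>\sup_{c\in\mathcal C}w^\top c\). The supremum is finite only if
\(w\ge0\), and then it equals \(\ell\|G^\top w\|_1\). Normalizing \(w\)
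contradicts \eqref{eq:valid}. Hence \(y-x\le Gv^+\) for some \(v^+\) in the
box. In the same way \(x-y\le Gv\) for some \(v\) in the box, and \(v^-:=-v\)
completes the solution.
\end{proof}

\subsection{Benchmark Bounds and Dilation}\label{app:sandwich}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
\emph{Step 1: constants and the event.}
Assumption~\ref{ass:regular}(ii) at \(\eta=0\) gives
\(\|\eta^0\|\le\bar H\|b\|\le M\) for a constant \(M\), because
\((\Pi(P),\tau)\) ranges over a bounded set. The linear maps \(\dot A\) and
\(\dot b\) vanish on fixed rows, and \(\sigma_j\ge\underline d\) on all other
rows. There is therefore a constant \(C\) such that, for all \(z\), all
\(\lambda\ge0\), and all \(\|\eta\|\le M\),
\begin{equation}\label{eq:basic}
\|\dot A(z)^\top\lambda\|\le C\|z\|\,\sigma^\top\lambda,
\qquad
|\lambda^\top\Gamma(\eta)z|\le C\|z\|\,\sigma^\top\lambda .
\end{equation}
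Thus \(h_n\) is a supremum of linear functions of norm at most \(C\), one of
which is zero. It is positively homogeneous and \(C\)-Lipschitz, and
\(0\le h_n(z)\le C\|z\|\).

Put \(e_n:=C\|Z_n\|/\sqrt n\) and take \(z=Z_n/\sqrt n\) in \eqref{eq:basic}.
Choosing \(\eta=0\), and then choosing \(\lambda\) to be a coordinate vector,
gives
\begin{align}
\|(\hat A-A)^\top\lambda\|_\infty\le e_n,\quad
|(\hat b-b)^\top\lambda|&\le e_n
&&\text{if }\lambda\ge0,\ \sigma^\top\lambda\le1,\label{eq:dual}\\
|(\hat b-\hat A\eta)-(b-A\eta)|&\le e_n\sigma
&&\text{if }\|\eta\|\le M.\label{eq:primal}
\end{align}
Let \(\kappa_n\) be the largest \(\kappa\in[0,1]\) with
\(\kappa\sigma\le\hat\sigma\) and \(\kappa\hat\sigma\le\sigma\), and define
\[
E_n:=\{\kappa_n\ge1/2,\ e_n\le\rho_n/6\}.
\]
Consistency of the bootstrap covariance gives \(\hat\sigma-\sigma=o_p(1)\).
Both vectors vanish on fixed rows and \(\sigma_j\ge\underline d\) elsewhere, so
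\(\kappa_n=1-o_p(1)\). The test function \(\min\{1,[\|z\|-R]_+\}\) gives
\(\PP_P\{\|Z_n\|>R+1\}\le\PP\{\|Z\|>R\}+o(1)\), so \(Z_n=O_p(1)\). Since
\(\gamma_n\to\infty\), it follows that \(\PP_P(E_n)\to1\). The rest of the
proof is deterministic and takes place on \(E_n\). There
\(\sigma/2\le\hat\sigma\le2\sigma\), so the zero patterns agree.

\medskip\noindent\emph{Step 2: the sample statistic.}
Let \(\lambda\in\mathcal D(\hat A,\hat\sigma)\). By \(\hat A^\top\lambda=0\),
identity \eqref{eq:identity}, and \(b-A\eta^0\le0\),
\begin{equation}\label{eq:weak}
\hat b^\top\lambda=\lambda^\top(\hat b-\hat A\eta^0)
\le n^{-1/2}\lambda^\top\Gamma_0Z_n .
\end{equation}
As \(\sigma^\top\lambda\le2\), \eqref{eq:basic} yields
\(0\le\hat Q_n\le2e_n\le\rho_n/3\). The value is finite, so it is attained at
an extreme point \(\hat\lambda\). The vector \(\lambda=\kappa_n\hat\lambda\)
satisfies \(\sigma^\top\lambda\le1\), \(\hat A^\top\lambda=0\), and
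\(\hat b^\top\lambda\ge0\). By \eqref{eq:dual} and \(e_n\le\rho_n/2\),
\[
\kappa_n\hat\lambda\in\Lambda_n .
\]
Because \(\Lambda_n\) is convex and contains zero, this proves (a). Together
with \eqref{eq:weak}, it also gives
\begin{equation}\label{eq:upper}
\sqrt n\,\hat Q_n\le h_n(Z_n)/\kappa_n
\le h_n(Z_n)+2C(1-\kappa_n)\|Z_n\| .
\end{equation}

\medskip\noindent\emph{Step 3: the nuisance vector.}
By \eqref{eq:primal},
\(\hat b-\hat A\eta^0\le e_n\sigma\le\rho_n\hat\sigma\). Hence \(\eta^0\) is
feasible in \eqref{eq:etahat}, so \(\hat\eta_n\) exists and
\(\|\hat\eta_n\|\le\|\eta^0\|\le M\). Applying \eqref{eq:primal} at
\(\hat\eta_n\) gives
\[
b-A\hat\eta_n\le(\hat Q_n+\rho_n)\hat\sigma+e_n\sigma\le3\rho_n\sigma .
\]
By Assumption~\ref{ass:regular}(ii), some \(\tilde\eta\in\mathcal F\) lies
within \(3\bar H\|\sigma\|\rho_n\) of \(\hat\eta_n\). Using
\(\|\hat\eta_n\|\le\|\eta^0\|\) and then
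\(\langle\eta^0,\tilde\eta-\eta^0\rangle\ge0\),
\begin{equation}\label{eq:eta}
\|\hat\eta_n-\eta^0\|^2
\le2\langle\eta^0,\eta^0-\hat\eta_n\rangle
\le2\langle\eta^0,\tilde\eta-\hat\eta_n\rangle
\le6M\bar H\|\sigma\|\rho_n=:r_n^2 .
\end{equation}
Since \(\Sigma\) is bounded, so is \(\sigma\), and \(r_n\to0\).

\medskip\noindent\emph{Step 4: the bootstrap statistic.}
Let \(\lambda\in\kappa_n\Lambda_n\). Then \(\hat\sigma^\top\lambda\le1\). Also
\(\lambda\in\Lambda_n\), so \eqref{eq:dual} gives
\[
\|\hat A^\top\lambda\|_\infty\le2\rho_n/3,\qquad
\hat b^\top\lambda\ge-2\rho_n/3\ge\hat Q_n-\rho_n .
\]
Thus \(\kappa_n\Lambda_n\subseteq\hat\Lambda_n\), and in particular
\(Q_n^*\ge0\). Moreover,
\(\Gamma(\hat\eta_n)z=\Gamma_0z-\dot A(z)(\hat\eta_n-\eta^0)\). By
\eqref{eq:basic} and \eqref{eq:eta},
\[
Q_n^*\ge\kappa_n\{h_n(Z_n^*)-Cr_n\|Z_n^*\|\}
\ge h_n(Z_n^*)-C(1-\kappa_n+r_n)\|Z_n^*\| .
\]
This and \eqref{eq:upper} prove (b) and (c) with
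\(\delta_n:=C\{2(1-\kappa_n)+r_n\}\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dilation}]
Let \(\Sigma\) be the covariance of \(Z\), let \(\phi\) be the standard normal
density on \(\RR^p\), and put \(B:=\{z:h(\Sigma^{1/2}z)\le q\}\). By
homogeneity and \(\phi(\kappa z)\ge\phi(z)\),
\[
\PP\{h(Z)\le\kappa q\}=\int_{\kappa B}\phi(z)\,dz
=\kappa^p\int_B\phi(\kappa z)\,dz\ge\kappa^p\,\PP\{h(Z)\le q\}.\qedhere
\]
\end{proof}

\subsection{Uniform Candidatewise Coverage}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:finite}, the supremum in the theorem is over
\(\mathcal Q_0\). For each \(n\), divide this class into two parts. The
division does not depend on the data.

\medskip\noindent
\emph{Case 1: \(V(\lambda)<c_\Gamma/4\) for all \(\lambda\in\Lambda_n\).}
On \(\mathcal D(A,\sigma)\), one has
\(b^\top\lambda=\lambda^\top(b-A\eta^0)\le0\). The population program therefore
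has value zero, and all of its maximizers lie in \(\Lambda_n\). By
Assumption~\ref{ass:regular}(iii)(a), zero is the only one. With probability
tending to one, \(E_n\) occurs and
\(\|\hat A-A\|+\|\hat b-b\|+\|\hat\sigma-\sigma\|\le\delta_\Gamma\), so part
(iii)(b) applies to the sample system. The extreme point in
Lemma~\ref{lem:sandwich}(a) satisfies \(\hat b^\top\hat\lambda\ge0\) and
\(V(\hat\lambda)=4V(\hat\lambda/2)<c_\Gamma\). It must then be zero. Hence
\(\hat Q_n=0\), while \(\hat c_n\ge0\) by Lemma~\ref{lem:sandwich}(c). In this
case \(\PP_P\{\tau\notin\mathcal I_n\}=o(1)\).

\medskip\noindent
\emph{Case 2: \(V(\lambda)\ge c_\Gamma/4\) for some \(\lambda\in\Lambda_n\).}
Fix \(\beta\in(\alpha,1/2)\), and let \(q_n\) be the \((1-\beta)\)-quantile of
\(h_n(Z)\). It is nonrandom and satisfies
\[
\PP\{h_n(Z)<q_n\}\le1-\beta\le\PP\{h_n(Z)\le q_n\}.
\]
Since \(h_n(Z)\ge\lambda^\top\Gamma_0Z\sim N(0,V(\lambda))\),
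\[
q_n\ge\underline q:=\tfrac12\sqrt{c_\Gamma}\,\Phi^{-1}(1-\beta)>0 .
\]
Fix \(\varepsilon\in(0,\underline q/2)\). Both the critical value and the
statistic will be compared with \(q_n-\varepsilon\).

Let \(\psi_m\) equal one on \((-\infty,m]\), equal zero on
\([m+\varepsilon,\infty]\), and be linear in between. The functions
\(\psi_m\circ h_n\) take values in \([0,1]\) and have the common Lipschitz
constant \(C/\varepsilon\), so Assumption~\ref{ass:sampling} applies to all of
them at once. Shifting the argument of \(\psi_m\) by \(\delta_n\|z\|\) changes
its value by at most \(R_n(z):=\min\{1,\delta_n\|z\|/\varepsilon\}\). This
error is negligible. Indeed, \(\EE_PR_n(Z_n)=o(1)\) because
\(\delta_n\|Z_n\|=o_p(1)\). Also \(R_n\in\mathrm{BL}\) once
\(\delta_n\le\varepsilon\), so
\(\EE^*R_n(Z_n^*)\le\delta_n\EE\|Z\|/\varepsilon+o_p(1)=o_p(1)\).

On \(E_n\), Lemma~\ref{lem:sandwich}(c) gives
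\begin{align*}
\PP^*\{Q_n^*\le q_n-\varepsilon\}
&\le\EE^*\psi_{q_n-\varepsilon}(Q_n^*)
\le\EE^*\psi_{q_n-\varepsilon}(h_n(Z_n^*))+\EE^*R_n(Z_n^*)\\
&=\EE\psi_{q_n-\varepsilon}(h_n(Z))+o_p(1)\\
&\le\PP\{h_n(Z)<q_n\}+o_p(1)\le1-\beta+o_p(1).
\end{align*}
Because \(1-\beta<1-\alpha\), it follows that
\begin{equation}\label{eq:crit}
\PP_P\{\hat c_n\ge q_n-\varepsilon\}\to1 .
\end{equation}
Similarly, Lemma~\ref{lem:sandwich}(b) gives
\begin{equation}\label{eq:stat}
\begin{aligned}
\PP_P\{\sqrt n\,\hat Q_n\le q_n-\varepsilon\}
&\ge\EE_P\psi_{q_n-2\varepsilon}(\sqrt n\,\hat Q_n)\\
&\ge\EE_P\psi_{q_n-2\varepsilon}(h_n(Z_n))-\EE_PR_n(Z_n)-\PP_P(E_n^c)\\
&\ge\PP\{h_n(Z)\le q_n-2\varepsilon\}-o(1).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:dilation} with \(\kappa=1-2\varepsilon/q_n\), the last
probability is at least \((1-2\varepsilon/\underline q)^p(1-\beta)\). If the
events in \eqref{eq:crit} and on the left of \eqref{eq:stat} both occur, then
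\(\tau\in\mathcal I_n\).

\medskip\noindent
Combining the two cases,
\[
\limsup_{n\to\infty}\sup_{(P,\tau)\in\mathcal Q_0}
\PP_P\{\tau\notin\mathcal I_n\}
\le1-(1-2\varepsilon/\underline q)^p(1-\beta).
\]
Let \(\varepsilon\downarrow0\) and then \(\beta\downarrow\alpha\).
\end{proof}

\begin{remark}[Shifted critical value]
Following \citet{gm}, \citet{wei} notes that adding any fixed positive constant
to \(\hat c_n\) makes Assumption~\ref{ass:regular}(iii) unnecessary. The
argument above proves this as well. The derivation of \eqref{eq:crit} holds for
every \(\varepsilon>0\) and uses no lower bound on \(V\). Using \(\psi_{q_n}\)
in \eqref{eq:stat} gives
\(\PP_P\{\sqrt n\,\hat Q_n\le q_n+\varepsilon\}\ge1-\beta-o(1)\). Letting
\(\beta\downarrow\alpha\) shows that the test with critical value
\(\hat c_n+2\varepsilon\) has uniform asymptotic size at most \(\alpha\).
\end{remark}

\end{document}
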